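# The Price of Unknown Inertia in Spacecraft Boresight Alignment with Safety Constraints and Bounded Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much performance must be conceded when a spacecraft of unknown inertia aligns its boresight under pointing-forbidden, angular velocity and torque constraints. The concession is measured by the factor by which a prescribed envelope is stretched in time. We assume exact state measurements, known bounds $d_m<u_m$ on the disturbance and the torque, a reachable target, and the ability to solve one trajectory optimization on line.

For a spacecraft starting at rest, we construct a controller that needs no prior information on the inertia matrix. It announces its stretch factor after an arbitrarily short probing stage, respects all constraints, and converges exponentially. Up to any chosen tolerance, this factor is at most $\sqrt{\lambda+(\lambda-1)\gamma}$ times the best one attainable with known inertia. Here $\lambda=(u_m+d_m)/(u_m-d_m)$, and $\gamma$ measures the gyroscopic torque at the rate limit. Without disturbance, therefore, the unknown inertia costs nothing.

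In the worst case over tasks, no controller that is safe for all inertias improves on $\sqrt\lambda$. For fixed $d_m/u_m>0$, the order $\sqrt\gamma$ is also unavoidable for controllers that announce their envelope early.

## I. INTRODUCTION

An observation spacecraft must turn its sensor toward a target while keeping it away from bright bodies and keeping its angular velocity within the range of its attitude sensors. The accuracy must be reached by a time known in advance, although the torque is limited and the inertia may be poorly known. Since rotation about the sensor axis is irrelevant, the task is posed in terms of the reduced attitude [2].

Safety is usually enforced by artificial potential fields (APF) or related vector fields. Recent results give practical prescribed-time convergence among separated cones [3], fixed-time convergence to a neighborhood of the target [4], and almost global stability among separated star-shaped obstacles [5]. A reference governor can also enforce rate and torque limits [6].

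Transient accuracy is the subject of prescribed performance control (PPC) and funnel control [7], [8]. Under input limits, one can widen the envelope during saturation [9] or derive conditions under which it is retained [10].

Lei et al. [1] combined APF, PPC and adaptation. Their Theorem 1 states asymptotic stability together with the pointing, rate and envelope constraints. It assumes an unknown diagonal inertia, no disturbance and no torque bound, and the paper sets local minima aside. The conflict between safety and performance is resolved by freezing the normalized error, so that the envelope follows the trajectory. The theorem thus gives no time by which the accuracy is reached, and does not say whether the concession was needed.

Learning under constraints has also been studied for other plants. Short test inputs identify local dynamics [11], and set-membership identification can be combined with safe planning [12]. Safe exploration can give near-optimal reward [13]. Ho [14] found the exact minimax value of an unconstrained scalar adaptive problem. Saligrama [15] bounded the performance of safe controllers through the indistinguishability of two models. As far as we know, no earlier result compares the envelope of a constrained adaptive attitude controller with the optimum for known inertia.

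The contributions are as follows.

1. From rest, one controller handles every positive definite inertia matrix, bounded disturbances, a torque limit and overlapping cones, from every initial direction from which the target is reachable. Its envelope is fixed after a short probing stage and is within an explicit factor $K$ of the known-inertia optimum, up to any tolerance (Theorem 1).
2. For nonzero initial rates and no torque limit, which is the setting of [1], every attainable envelope is attained without knowing the inertia. A sufficient condition is given for bounded torque (Theorem 2).
3. In the worst case over tasks, $K$ is asymptotically exact as $\gamma\to0$. For fixed $d_m/u_m>0$, it has the right order as $\gamma\to\infty$ among controllers that announce their envelope early (Theorem 3).

Probing [11], consistent parameter sets [12], [14], time scaling [16], saturated sliding feedback [17] and funnel tracking of a plan [18] are known tools. What is new is the comparison, uniform over all inertias, and its converse. Unlike the law in [1], our controller relies on a planning step.

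**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_\infty$ is the maximum norm, and $v^\times$ is the cross-product matrix. $\mathbb S^2$ is the unit sphere and $\operatorname{dist}$ is Euclidean distance. $J_{\min}$ and $J_{\max}$ are the extreme eigenvalues of $J$. Statements about accelerations and torques hold almost everywhere.

## II. PROBLEM FORMULATION

### A. The Reduced-Attitude System

Let $R\in SO(3)$ map body coordinates to inertial coordinates, and let $b\in\mathbb S^2$ be the body-fixed boresight. Its inertial direction is $x=Rb$. For a fixed target $r\in\mathbb S^2$, the pointing error is $x_e=1-r^{\mathrm T}x$. The dynamics are

$$\dot R=R\omega^\times,\qquad J\dot\omega+\omega^\times J\omega=u+d. \tag{1}$$

**Assumption 1.** The matrix $J$ is constant, symmetric, positive definite and otherwise unknown. The state $(R,\omega)$ is measured. The torque obeys $\|u\|\le u_m$, and the disturbance is a measurable function with $\|d\|\le d_m$. The numbers $0\le d_m<u_m$ are known.

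Write

$$\tau_m=u_m-d_m,\qquad \kappa=\frac{d_m}{u_m},\qquad \lambda=\frac{1+\kappa}{1-\kappa}.$$

### B. Pointing-Forbidden and Angular Velocity Constraints

For finitely many cones with axes $f_i$ and half-angles $\Theta_i$, possibly overlapping, we require

$$x(t)\in\mathcal S_p=\{y\in\mathbb S^2: y^{\mathrm T}f_i<\cos\Theta_i\ \text{for all } i\},\qquad \|\omega(t)\|_\infty<M. \tag{2}$$

In particular, $\|\dot x\|\le\|\omega\|<\sqrt3M<2M$.

### C. Performance Function Envelope Constraint

Let $\rho$ be continuous and nonincreasing on $[0,\infty)$, with limit $\rho_\infty>0$. The envelope constraint with *stretch factor* $\sigma>0$ is

$$x_e(t)<\rho(t/\sigma),\qquad t\ge0. \tag{3}$$

Any $\sigma\le1$ meets the original specification. A larger $\sigma$ postpones each accuracy deadline by that factor.

**Assumption 2.** The initial rate satisfies $\|\omega(0)\|_\infty<M$. The points $x(0)$ and $r$ lie in the same connected component of the open set $\{y\in\mathcal S_p:1-r^{\mathrm T}y<\rho(0)\}$.

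For $r\in\mathcal S_p$, this assumption is necessary for convergence under (2) and (3).

### D. Control Problem Statement and Major Challenge

A *motion* is a pair $(R,\omega)$ on $[0,\infty)$ that starts at the given state and satisfies $\dot R=R\omega^\times$, with $\omega$ locally Lipschitz. It is *$\sigma$-admissible* if it satisfies (2) and (3) and $(x_e,\omega)\to0$. A *maneuver* is a motion that rests at $x=r$ after a finite time.

The net torque that a body of inertia $X$ needs along a motion is

$$T_X=X\dot\omega+\omega^\times X\omega .$$

Slowing a motion by a factor $c$ divides $\omega$ by $c$ and $T_X$ by $c^2$.

A *controller* is a deterministic causal rule for $u$. It *guarantees $\sigma$ for $J$* if the closed-loop motion is $\sigma$-admissible for every disturbance. The lower bounds use the actuator gain errors $d=\pm\kappa u$, which along any solution are functions of time with $\|d\|\le d_m$. We require of a controller that closed-loop solutions exist, and can be continued from any time, for these disturbances too.

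Our benchmark is

$$\sigma^*(J)=\inf\{\sigma:\ \text{some $\sigma$-admissible motion has } \|T_J\|\le\tau_m\}.$$

**Lemma 1.** Let Assumptions 1 and 2 hold.

1. For large $T$, a $\sigma$-admissible motion can be changed after time $T$ into a $\sigma$-admissible maneuver whose rate and acceleration after $T$ are as small as desired.
2. If $\omega(0)=0$, then $\sigma^*(J)<\infty$.
3. No controller, even one designed for $J$, guarantees a factor below $\sigma^*(J)$.

*Proof.* 1) Reduce $\omega(T)$ linearly to zero in unit time. In one more unit of time, rotate from rest to rest along the shortest arc to $r$. As $T\to\infty$, the error, rate and acceleration on this tail tend to zero. The constraints hold because $r\in\mathcal S_p$ and $\rho\ge\rho_\infty$.

2) Join $x(0)$ to $r$ by a geodesic polygon in the open set of Assumption 2. Traverse each edge from rest to rest, slowly enough for the rate and torque bounds. This takes some time $T$, and $\max x_e<\rho(0)$ along the way. Choose $\sigma$ with $\rho(T/\sigma)>\max x_e$.

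3) With $d=-\kappa u$, the closed-loop motion has $\|T_J\|=(1-\kappa)\|u\|\le\tau_m$. ∎

The problem is to guarantee a factor close to $\sigma^*(J)$ without knowing $J$. The challenge is that a body of inertia $J$ under $d=-\kappa u$ moves exactly like a body of inertia $\lambda J$ under $d=\kappa u$. No experiment separates the two, yet the heavier one may later be unable to brake.

## III. PROBING-AND-PLANNING CONTROL SCHEME

### A. Core Logic of the Scheme

The controller first applies short pulses of full torque. These barely move the spacecraft, but they determine $J$ up to a *relative* error whose bound does not depend on $J$. It then selects a nearly fastest maneuver that all inertias consistent with the data can perform, and tracks it by saturated feedback.

### B. Probing Design

Fix $\eta\in(0,1)$ and $h>0$. Choose unit vectors $n_1,\dots,n_N$ such that $\max_k|p^{\mathrm T}n_k|\ge1-\eta$ for every unit vector $p$. Put $\delta=(M-\|\omega(0)\|_\infty)/2$.

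Apply the $2N$ constant torques $\pm u_mn_k$ in succession. End each pulse when it has lasted $h/(2N)$ or has changed $\omega$ by $\delta/(2N)$ in norm, whichever comes first. Every pulse has positive length. Probing ends at a time $t_p\le h$, and $\|\omega-\omega(0)\|\le\delta$ throughout.

Let $\langle\cdot\rangle_k^\pm$ denote the time average over the pulse $\pm u_mn_k$. Define

$$\mathcal J=\{X=X^{\mathrm T}\succ0:\ \|\langle T_X\rangle_k^\pm\mp u_mn_k\|\le d_m\ \text{for all pulses}\},$$

$$a_k=\tfrac12\big(\langle\dot\omega\rangle_k^+-\langle\dot\omega\rangle_k^-\big),\qquad j_-=\frac{\tau_m}{2\max_k\|a_k\|},\qquad j_+=\frac{3u_m}{\min_{\|p\|=1}\max_k|p^{\mathrm T}a_k|}.$$

These quantities use only increments and integrals of the measured rate. Finally, set

$$c_J=\frac{3J_{\max}-J_{\min}}2,\qquad \gamma=\frac{3c_JM^2}{\tau_m}.$$

These two numbers enter only the analysis.

**Lemma 2.** Suppose that, for all $3\times3$ matrices $S$ and all $t\le t_p$,

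$$\|\omega(t)^\times SJ\omega(t)-\omega(0)^\times SJ\omega(0)\|\le\zeta u_m\|S\|, \tag{4}$$

and that $\nu=(\eta+2\zeta)u_m/\tau_m\le1/2$. Put $\mu=(\lambda-1)/(1-\nu)$. Then $J\in\mathcal J$ and $0<j_-\le J_{\min}\le J_{\max}\le j_+<\infty$. Moreover, for every $X\in\mathcal J$ and along every motion,

$$\|T_X\|\le(1+\mu)\big(\|J\dot\omega\|+\|\omega\|\,\|J\omega\|\big), \tag{5}$$

$$\|T_X\|\le(1+\mu)\|T_J\|+\mu c_J\|\omega\|^2. \tag{6}$$

*Proof.* Averaging (1) over each pulse gives $J\in\mathcal J$.

By (4), the half-difference $\frac12(\langle T_{SJ}\rangle_k^+-\langle T_{SJ}\rangle_k^-)$ lies within $\zeta u_m\|S\|$ of $SJa_k$. If $SJ\in\mathcal J$, it also lies within $d_m$ of $u_mn_k$. Fix $X\in\mathcal J$ and let $E=(X-J)J^{-1}$. Taking $S=I$ and $S=E$, and using the linearity of $T_X$ in $X$, we obtain

$$\|Ja_k-u_mn_k\|\le d_m+\zeta u_m,\qquad \|EJa_k\|\le2d_m+\zeta u_m\|E\|. \tag{7}$$

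The first inequality gives $\|Ja_k\|\le3u_m$ and, for every unit vector $p$,

$$\max_k|p^{\mathrm T}Ja_k|\ge\tau_m-(\eta+\zeta)u_m\ge\tau_m/2. \tag{8}$$

Hence the $a_k$ span $\mathbb R^3$. Taking $p$ to be an eigenvector for $J_{\min}$ in (8) gives $j_-\le J_{\min}$. Taking an eigenvector for $J_{\max}$ in $|p^{\mathrm T}Ja_k|\le3u_m$ gives $J_{\max}\le j_+$.

If $E\ne0$, choose a unit vector $v$ with $\|E^{\mathrm T}v\|=\|E\|$, and use $p=E^{\mathrm T}v/\|E\|$ in (8). With (7), this yields

$$\|E\|\big(\tau_m-(\eta+\zeta)u_m\big)\le2d_m+\zeta u_m\|E\|.$$

Since $\lambda-1=2d_m/\tau_m$, we conclude that $\|E\|\le\mu$. Inequality (5) follows from $X=(I+E)J$.

For (6), write

$$T_X=(I+E)T_J-E\,\omega^\times J\omega+\omega^\times(X-J)\omega .$$

If a symmetric matrix $S$ has its spectrum in an interval of length $l$, then $\|\omega^\times S\omega\|\le l\|\omega\|^2/2$. To see this, subtract from $S$ the midpoint of the interval times $I$. Apply this bound to $J$ with $l=J_{\max}-J_{\min}$, and to $X-J$ with $l=2\mu J_{\max}$. ∎

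### C. Selection of the Envelope

Let $\Sigma$ be the set of $\sigma$ for which some $\sigma$-admissible maneuver coincides with the recorded motion on $[0,t_p]$ and satisfies

$$\beta:=\tau_m-\operatorname*{ess\,sup}_{t>t_p}\ \sup_{X\in\mathcal J}\|T_X(t)\|>0. \tag{9}$$

Given a tolerance $\varepsilon\in(0,1]$, the controller selects and announces

$$\hat\sigma\in\Sigma\quad\text{with}\quad\hat\sigma\le\inf\Sigma+\varepsilon/3. \tag{10}$$

It also stores a corresponding maneuver $(R_r,\omega_r)$, with boresight $x_r=R_rb$. The envelope is never changed afterwards. Section V shows that $\Sigma$ is nonempty.

## IV. ADAPTIVE CONTROLLER DESIGN

### A. Controller Derivation

Let $(q_0,q)$ be the continuous unit quaternion of $R_r^{\mathrm T}R$ with $q_0(t_p)=1$. For a chosen rate $\alpha>0$, put

$$\tilde\omega=\omega-\omega_r,\qquad s=\tilde\omega+4\alpha q,\qquad \psi(t)=\psi_0e^{-\alpha(t-t_p)},\qquad\chi=\sqrt{j_+/j_-}.$$

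For $t\ge t_p$ the control law is

$$u=-\frac{u_m\,s}{\max\{\|s\|,\ \psi/\chi\}}. \tag{11}$$

The stored maneuver eventually rests at $r$, so its margins

$$m_\omega=M-\sup_t\|\omega_r\|_\infty,\qquad m_p=\inf_t\min\big\{\operatorname{dist}(x_r,\mathbb S^2\setminus\mathcal S_p),\ \rho(t/\hat\sigma)-1+r^{\mathrm T}x_r\big\}$$

are positive. Choose $\psi_0>0$ such that

$$10\psi_0<m_\omega,\qquad 4\psi_0/\alpha<\min\{1,m_p\}, \tag{12}$$

$$j_+(21\alpha+56M)\psi_0\le\beta. \tag{13}$$

**Lemma 3.** Suppose that $j_-I\preceq J\preceq j_+I$. Suppose also that the reference is a $\hat\sigma$-admissible maneuver that agrees with the actual motion up to $t_p$, and that its torque $T_J^r$ satisfies $\|T_J^r\|\le\tau_m-\beta$ afterwards. Under (11)–(13), the closed-loop motion is $\hat\sigma$-admissible, and for $t\ge t_p$,

$$\|\tilde\omega\|\le10\psi,\qquad\|x-x_r\|\le4\psi/\alpha. \tag{14}$$

*Proof.* The feedback is locally Lipschitz in the state, and $s(t_p)=q(t_p)=0$. Work on the maximal interval on which $\|s\|<2\psi$. The quaternion kinematics are

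$$\dot q=\tfrac12q_0\tilde\omega+\tfrac12q^\times(\omega+\omega_r).$$

At a first time with $\|q\|=2\psi/\alpha$, we would have $q_0\ge\sqrt3/2$ by (12), and

$$\frac{d}{dt}\|q\|\le\tfrac12q_0(\|s\|-4\alpha\|q\|)\le-3q_0\psi<-2\psi=\frac{d}{dt}\frac{2\psi}\alpha .$$

This is impossible, so $\|q\|<2\psi/\alpha$. Since $\|x-x_r\|\le2\|q\|$, we get (14). By (12), constraints (2) and (3) hold on the interval.

Next,

$$J\dot s=u+d-T_J^r+\Delta,\qquad\Delta=4\alpha J\dot q-\tilde\omega^\times J\omega-\omega_r^\times J\tilde\omega. \tag{15}$$

From $\|\dot q\|\le5\psi+4M\psi/\alpha$, we obtain $\|\Delta\|\le j_+(20\alpha+56M)\psi$.

Let $V=s^{\mathrm T}Js$. Whenever $V>j_-\psi^2$, we have $\|s\|>\psi/\chi$, so $u=-u_ms/\|s\|$. Then (13) gives

$$\dot V\le-2\|s\|(\beta-\|\Delta\|)\le-2\alpha j_+\psi^2/\chi\le-2\alpha j_-\psi^2=\frac{d}{dt}(j_-\psi^2).$$

Hence $V\le j_-\psi^2$ and $\|s\|\le\psi$ throughout. The interval is therefore $[t_p,\infty)$. ∎

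**Remark 1.** From rest, $\sigma^*(J)$ is exactly the optimum for known inertia. Given $\sigma>\sigma_1>\sigma^*(J)$, take a $\sigma_1$-admissible maneuver with $\|T_J\|\le\tau_m$ and slow it by $\sigma/\sigma_1$. Lemma 3 with $t_p=0$ then guarantees $\sigma$. Lemma 1 gives the converse.

### B. Discussion on Implementation

Step (10) is a nonconvex trajectory optimization. We treat it as instantaneous and make no claim about its cost. Safety and convergence need only a feasible plan, and the proof of Theorem 1 builds one from the polygon of Lemma 1.

The gain in (11) grows with time, although the torque stays bounded. The proof of Lemma 3 uses only $-\alpha\psi\le\dot\psi\le0$. One may therefore stop the decay of $\psi$, which keeps the constraints and leaves the residual error (14).

Measurement noise is not analyzed. Because the plan depends on the initial state, our statements concern convergence and envelopes, not Lyapunov stability of an autonomous closed loop.

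## V. CONVERGENCE AND PERFORMANCE ANALYSIS

Put

$$\ell=16\lambda u_m/\tau_m,\qquad t_H=(1+\ell)^2h,\qquad t_*=4t_H/\varepsilon .$$

For a start at rest, choose $\eta$ and $h$ so small that

$$(\eta+2Mh)u_m\le\varepsilon\tau_m/4,\qquad Mh\le1/\ell, \tag{16}$$

$$2Mt_*<\operatorname{dist}(x(0),\mathbb S^2\setminus\mathcal S_p),\qquad x_e(0)+2Mt_*<\rho(3t_*/\varepsilon). \tag{17}$$

All sufficiently small $\eta$ and $h$ qualify, and none of these conditions involves $J$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\omega(0)=0$, and let $\eta,h$ satisfy (16) and (17). For every inertia $J$ and every disturbance, the controller of Sections III and IV is well defined and announces $\hat\sigma$ by time $h$. It satisfies $\|u\|\le u_m$, the constraints (2), and the envelope (3) with $\sigma=\hat\sigma$. Moreover, $\|x-r\|+\|\omega\|=O(e^{-\alpha t})$, and

$$\hat\sigma\le(1+\varepsilon)K\sigma^*(J)+\varepsilon,\qquad K=\sqrt{\lambda+(\lambda-1)\gamma}. \tag{18}$$

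*Proof.* Write $\varepsilon_1=\varepsilon/3$. We estimate the probing stage and then exhibit an element of $\Sigma$.

*Step 1: probing.* The gyroscopic torque is orthogonal to $J\omega$, so $\|J\omega\|$ grows at rate at most $2u_m$. Thus, on $[0,t_p]$,

$$\|\omega\|\le M/2,\qquad\|J\omega\|\le2u_mh,\qquad\|J\dot\omega\|\le2u_m+u_mMh\le3u_m. \tag{19}$$

Hence (4) holds with $\zeta=Mh$. By (16), Lemma 2 applies with $\nu\le\varepsilon/4$. It follows that

$$\mu\le(1+\varepsilon_1)(\lambda-1),\qquad1+\mu\le2\lambda .$$

*Step 2: return to the initial state.* Continue the recorded motion by reducing $\omega(t_p)$ linearly to zero in time $\ell h$. During this stop, $\|J\dot\omega\|\le2u_m/\ell$. The motion so far goes from rest to rest, satisfies (19), and lasts at most $(1+\ell)h$.

Now retrace this whole motion backwards, slowed by the factor $\ell$. This leads back to $(R(0),0)$ no later than $t_H$. Wait there until $t_H$.

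On $(t_p,t_H]$ we have $\|J\dot\omega\|\le3u_m/\ell$ and $\|\omega\|\|J\omega\|\le u_mMh\le u_m/\ell$. By (5), every $X\in\mathcal J$ satisfies

$$\|T_X\|\le8\lambda u_m/\ell=\tau_m/2 .$$

*Step 3: a slowed benchmark maneuver.* Fix $\sigma>\sigma^*(J)$. By Lemma 1, there is a $\sigma$-admissible maneuver $R^*$ with $\|T_J\|\le\tau_m$. Put $K_1=(1+\varepsilon_1)K$, and continue for $t\ge t_H$ with $R^*((t-t_H)/K_1)$.

Since $K^2=1+(\lambda-1)(1+\gamma)$, inequality (6) gives

$$\|T_X\|\le\frac{\tau_m\,[1+\mu(1+\gamma)]}{K_1^2}\le\frac{\tau_m}{1+\varepsilon_1}.$$

The concatenated maneuver therefore satisfies (9).

*Step 4: constraints.* The rate limit holds on every piece. The pointing constraint holds up to $t_H$ by (17), and afterwards because $R^*$ satisfies it.

Put $\sigma'=(1+\varepsilon_1)K_1\sigma+\varepsilon_1$. For $t\le t_*$, condition (17) gives

$$x_e(t)\le x_e(0)+2Mt_*<\rho(t_*/\varepsilon_1)\le\rho(t/\sigma').$$

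For $t\ge t_*$, we have $t-t_H\ge t/(1+\varepsilon_1)$, and so

$$x_e(t)<\rho\Big(\frac{t-t_H}{K_1\sigma}\Big)\le\rho(t/\sigma').$$

Thus $\sigma'\in\Sigma$. Letting $\sigma\downarrow\sigma^*(J)$ and using (10), we get

$$\hat\sigma\le(1+\varepsilon_1)^2K\sigma^*(J)+2\varepsilon_1,$$

which implies (18). Finally, $J\in\mathcal J$, so Lemma 3 applies to the selected maneuver and gives the remaining claims. ∎

**Remark 2.** If $d_m=0$, then $K=1$ for every $J$. The original envelope $\rho(t)$ is then met, for small $\varepsilon$, whenever $\sigma^*(J)<1$. No controller meets it when $\sigma^*(J)>1$.

With bounded torque, the start at rest cannot simply be dropped. If uniform rotation at the initial rate carries the boresight into the interior of a cone, then a sufficiently heavy isotropic body enters that cone under every control. The next result treats nonzero initial rates.

**Theorem 2.** Let Assumption 2 hold.

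1. *No torque limit.* A $\sigma$-admissible motion exists for all large $\sigma$. For any $\sigma$ for which one exists, take a $\sigma$-admissible maneuver as the reference, set $t_p=0$ and $\hat\sigma=\sigma$, and impose (12). For any $k_u>0$, the law
$$u=-k_u\,s/(\psi-\|s\|)$$
produces a $\sigma$-admissible motion that satisfies (14), with bounded $u$. This holds for every symmetric positive definite $J$ and every bounded measurable $d$, with no bound on either known.
2. *Torque limit.* Let Assumption 1 hold, and suppose that some $\sigma$-admissible motion satisfies
$$\operatorname*{ess\,sup}_t\big(\lambda\|T_J\|+(\lambda-1)c_J\|\omega\|^2\big)<\tau_m. \tag{20}$$
Then, for all sufficiently small $\eta$ and $h$, depending on $J$ and on this motion, the conclusions of Theorem 1 hold with (18) replaced by $\hat\sigma\le\sigma+\varepsilon$.

*Proof.* 1) The initial rate can be removed linearly in an arbitrarily short time. The polygon of Lemma 1 then gives an admissible motion for large $\sigma$. Part 1 of that lemma, which does not use the torque bound, supplies the maneuver.

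While $\|s\|<\psi$, the first part of the proof of Lemma 3 gives (14) and the constraints. The terms $d$, $T_J^r$ and $\Delta$ in (15) are then bounded. For $z=s/\psi$ and some constant $C$, we obtain

$$\psi\,z^{\mathrm T}\dot z\le-\frac{k_u\|z\|^2}{J_{\max}(1-\|z\|)}+C .$$

The right side is negative when $\|z\|$ is close to $1$. Since $z(0)=0$, the norm $\|z\|$ stays below a constant smaller than $1$. The solution is therefore global and $u$ is bounded. This is the standard funnel argument [8].

2) By Lemma 1, we may assume that the motion in (20) is a maneuver $(R^*,\omega^*)$. During probing, $\dot\omega$ is bounded independently of $\eta$, $h$ and $d$. Hence (4) holds with $\zeta=O(h)$, and $\mu\to\lambda-1$ as $\eta,h\to0$. Also, the recorded state is within $O(h)$ of $(R^*,\omega^*)$ on $[0,t_p]$.

For $t\ge t_p$, consider $R^*\exp(\xi^\times)$. Its rate is $\exp(-\xi^\times)\omega^*+D(\xi)\dot\xi$, where $D$ is smooth and $D(0)=I$. Choose $\xi(t_p)$ and $\dot\xi(t_p)$, both $O(h)$, to match the actual state. Let $\xi$ be the cubic on $[t_p,1]$ with these data and $\xi(1)=\dot\xi(1)=0$, and let $\xi=0$ afterwards.

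After $t_p$, the attitude, rate and acceleration of this maneuver differ from those of $R^*$ by $O(h)$. For small $\eta$ and $h$, it is therefore $\sigma$-admissible, and it satisfies (9) by (6) and (20). Thus $\sigma\in\Sigma$, and Lemma 3 completes the proof. ∎

## VI. FURTHER DISCUSSION ON THE OPTIMALITY OF THE FACTOR $K$

A *task* consists of finitely many cones, an initial attitude at rest, a target and an envelope that together satisfy Assumption 2.

**Theorem 3.** Fix $u_m$, $d_m$, $M$ and $J=jI$ with $j>0$, so that $\gamma=3jM^2/\tau_m$.

1. For each $\varepsilon>0$, there is a task with $\sigma^*(J)>0$ on which the following holds. If a controller maintains (2) for the inertia $\lambda J$ under every disturbance, and guarantees $\sigma$ for $J$, then
$$\sigma\ge(1-\varepsilon)\sqrt\lambda\,\sigma^*(J).$$
2. Let $\kappa>0$. There are a constant $c>0$, depending only on $\kappa$, and a task with $\sigma^*(J)>0$ on which the following holds. Suppose that, for every inertia and disturbance, a controller announces a factor $\hat\sigma$ by time $\sqrt{j/u_m}$ and produces a $\hat\sigma$-admissible motion. Then, for the inertia $J$ and $d=0$,
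$$\hat\sigma\ge c\sqrt\gamma\,\sigma^*(J).$$

*Proof.* Both parts use a spiral corridor. Let $\Gamma$ be the arc with azimuth $\varphi\in[0,\Phi]$ and polar angle $\vartheta_0+g\varphi$, where $g>0$ is small. It is smooth and embedded. Denote its length by $L$, and the extreme magnitudes of its geodesic curvature by $k_-\le k_+$. For fixed $\vartheta_0\in(0,\pi/2)$ and $\Phi$,

$$L\to\Phi\sin\vartheta_0,\qquad k_\pm\to\cot\vartheta_0\qquad(g\to0).$$

Let $x(0)$ and $r$ be the endpoints of $\Gamma$, and let $\mathcal N_w$ be its open neighborhood of angular width $w$. Cover the compact set $\mathbb S^2\setminus\mathcal N_w$ by finitely many cones of half-angle $w/2$ with axes in that set. Then $\Gamma\subset\mathcal S_p\subset\mathcal N_w$.

Fix $\varepsilon_0\in(0,1/2]$. Let $\rho$ equal $3$ on $[0,1-\varepsilon_0]$, equal $1-\cos w$ on $[1,\infty)$, and be linear in between. Two facts follow.

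- **(F1)** A maneuver along $\Gamma$ of duration $T$ that obeys the rate limit and $\|T_J\|\le\tau_m$ gives $\sigma^*(J)\le T/(1-\varepsilon_0)$.
- **(F2)** For small $w$, every $\sigma$-admissible motion with $\|\dot x\|\le v$ has $\sigma\ge(1-\varepsilon_0)L/v$. In particular, $\sigma^*(J)>0$.

For (F2), note that $x(\sigma)$ is within angle $w$ of $r$. The nearest-point projection of $\mathcal N_w$ onto a slight extension of $\Gamma$ stretches lengths by a factor $1+o(1)$ as $w\to0$. So the boresight has traveled at least $L-o(1)$ by time $\sigma$.

Write $a=\tau_m/j$ and $\Omega=R\omega$. For $J=jI$, the bound $\|T_J\|\le\tau_m$ is equivalent to $\|\dot\Omega\|\le a$.

*Part 1, Step 1: the benchmark.* Put

$$v=(1-\varepsilon_0)\sqrt{a/k_+},\qquad v_\lambda=\sqrt{a/(\lambda k_-)}+2M/k_- .$$

Choose $\vartheta_0$ small, then $\Phi$ large, then $g$ small, so that

$$v<M,\qquad Lk_+\ge\varepsilon_0^{-2},\qquad v_\lambda\le(1+\varepsilon_0)\sqrt{a/(\lambda k_+)}.$$

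Move along $\Gamma$ with $\Omega=x\times\dot x$. Accelerate at $\varepsilon_0a$, cruise at speed $v$, and brake at $\varepsilon_0a$. The two ramps cover the length $v^2/(\varepsilon_0a)\le\varepsilon_0L$, so the duration is at most $(1+\varepsilon_0)L/v$. Also,

$$\|\Omega\|\le v,\qquad\|\dot\Omega\|=\|x\times\ddot x\|\le\varepsilon_0a+k_+v^2\le a .$$

By (F1),

$$\sigma^*(J)\le\frac{(1+\varepsilon_0)L}{(1-\varepsilon_0)v}. \tag{21}$$

*Step 2: a speed limit for the heavier body.* We claim that, for small $w$, any trajectory with $\|\dot\Omega\|\le a/\lambda$, $\|\Omega\|\le2M$ and $x\in\mathcal N_w$ on $[t_1,\infty)$ satisfies

$$\|\dot x(t_1)\|\le(1+\varepsilon_0)v_\lambda. \tag{22}$$

Otherwise, take counterexamples with $w\to0$ and shift $t_1$ to $0$. By the Arzelà–Ascoli theorem, a subsequence of $(R,\Omega)$ converges locally uniformly. The limit obeys the same bounds, has $x\in\Gamma$, and has $\|\dot x(0)\|\ge(1+\varepsilon_0)v_\lambda$.

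The component of $\ddot x$ tangent to the sphere is

$$\dot\Omega\times x+(\Omega^{\mathrm T}x)(I-xx^{\mathrm T})\Omega,$$

whose norm is at most $a/\lambda+2M\|\dot x\|$. Since $x$ stays on $\Gamma$, this norm is at least $k_-\|\dot x\|^2$ almost everywhere. Solving the quadratic inequality gives $\|\dot x\|\le v_\lambda$. By continuity this holds at $t=0$ as well, a contradiction.

*Step 3: indistinguishability.* Run the controller with the inertia $J$ and $d=-\kappa u$, and fix any $t_1\ge0$. Since $\lambda(1-\kappa)=1+\kappa$, the history up to $t_1$ is also a history for $\lambda J$ with $d=\kappa u$.

Continue the latter run with $d=-\kappa u$. The continuation has $\|\dot\Omega\|\le a/\lambda$ and satisfies (2) by hypothesis. Hence (22) holds at $t_1$.

As $t_1$ was arbitrary, the speed in the original run never exceeds $(1+\varepsilon_0)v_\lambda$. By (F2) and (21),

$$\frac{\sigma}{\sigma^*(J)}\ge\Big(\frac{1-\varepsilon_0}{1+\varepsilon_0}\Big)^2\frac v{v_\lambda}\ge\Big(\frac{1-\varepsilon_0}{1+\varepsilon_0}\Big)^3\sqrt\lambda .$$

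Taking $\varepsilon_0$ small proves part 1.

*Part 2, Step 1: a speed limit for an axisymmetric body.* Let $n$ be a unit vector at angle $\pi/8$ from $b$, and put $J'=j(I+\frac\kappa2nn^{\mathrm T})$. We claim that there are $w_0,C>0$, depending only on $\kappa$, with the following property. If a trajectory on $[0,\infty)$ has $\|T_{J'}\|\le2u_m$ and polar angle within $w_0$ of $\pi/4$, then

$$\|\omega(t)\|\le C\sqrt{u_m/j}\quad\text{for all }t. \tag{23}$$

Choose units with $j=u_m=1$. If the claim fails, there are trajectories with $w_0\to0$ and times at which $\|\omega\|\to\infty$. Shift those times to $0$, and slow each trajectory so that $\|\omega(0)\|=1$. The torques then tend to zero. By continuous dependence, a subsequence converges to a torque-free motion with $\|\omega(0)\|=1$ whose boresight stays on the circle of polar angle $\pi/4$.

Let $H\neq0$ be its inertial angular momentum, and put $\hat H=H/\|H\|$. The motion is

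$$R(t)=\exp(Pt\hat H^\times)\,R(0)\exp(Qt\,n^\times),\qquad P=\|H\|,\quad Q=-\frac{\kappa}{2+\kappa}\,n^{\mathrm T}R(0)^{\mathrm T}H .$$

In particular, $|Q|<P/3$.

If $Q=0$, the body turns steadily about an axis orthogonal to $n$. The boresight then traces a full circle of angular radius between $3\pi/8$ and $5\pi/8$. Such a circle cannot lie on one of angular radius $\pi/4$.

If $Q\ne0$, let $e_3$ be the polar axis and consider

$$F(\theta_1,\theta_2)=e_3^{\mathrm T}\exp(\theta_1\hat H^\times)R(0)\exp(\theta_2n^\times)b .$$

This is a trigonometric polynomial with frequencies $(k,l)\in\{-1,0,1\}^2$. The nine numbers $kP+lQ$ are distinct, and $F(Pt,Qt)=\cos(\pi/4)$ for all $t\ge0$. Hence $F$ is constant. Varying $\theta_2$ now places a circle of angular radius $\pi/8$ on one of angular radius $\pi/4$, which is impossible. This proves (23).

*Step 2: the benchmark.* Take $\varepsilon_0=1/2$, $\vartheta_0=\pi/4$ and $\Phi=M^2/a$. Choose $g\le\min\{1,2a/M^2\}$ and then $w$ so small that $g\Phi+w<w_0$, $L\ge\Phi/2$, and (F2) holds.

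Let $e_1,e_2,e_3$ be the inertial axes, and fix $\bar R\in SO(3)$ with $\bar Rb=e_3$. The attitudes

$$R=\exp(\varphi e_3^\times)\exp\big((\pi/4+g\varphi)e_2^\times\big)\bar R$$

carry the boresight along $\Gamma$. Take the one with $\varphi=0$ as the initial attitude. Differentiation gives

$$\|\Omega\|\le\sqrt2\,|\dot\varphi|,\qquad\|\dot\Omega\|\le\sqrt2\,|\ddot\varphi|+g\dot\varphi^2 .$$

Use $\ddot\varphi=a/4$ until $\dot\varphi=M/2$, and then $\ddot\varphi=-a/4$. This reaches $\varphi=\Phi$ at rest at time $4\Phi/M$, within the rate and torque bounds. By (F1), $\sigma^*(J)\le8\Phi/M$.

*Step 3: indistinguishability.* Run the controller with the inertia $J$ and $d=0$. Up to time $\sqrt{j/u_m}$ we have $j\|\omega\|^2\le u_m$, and hence

$$\|T_{J'}-u\|=\frac\kappa2\,\big\|nn^{\mathrm T}u+j\,\omega^\times nn^{\mathrm T}\omega\big\|\le d_m .$$

The same history, with the same announcement $\hat\sigma$, therefore occurs for $J'$ under an allowed disturbance. Its continuation with $d=0$ is $\hat\sigma$-admissible and has $\|T_{J'}\|\le2u_m$. By (23) and (F2), $\hat\sigma\ge\Phi\sqrt{j/u_m}/(4C)$. Thus

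$$\frac{\hat\sigma}{\sigma^*(J)}\ge\frac{M\sqrt{j/u_m}}{32C}=\frac1{32C}\sqrt{\frac{(1-\kappa)\gamma}3}.\qquad∎$$

**Remark 3.** Part 1 applies to controllers that keep learning throughout the slew, and even to those told that the inertia is either $J$ or $\lambda J$. Since $K\to\sqrt\lambda$ as $\gamma\to0$, the constant $\sqrt{(u_m+d_m)/(u_m-d_m)}$ is exact in that limit. Both lower bounds concern the worst task, and the loss on a particular task may be smaller.

## VII. NUMERICAL EVALUATION AND ANALYSIS

We evaluate (18) for the spacecraft of [1], with $J=\operatorname{diag}(2,2.9,2.3)\ \mathrm{kg\,m^2}$ and $M=0.0524\ \mathrm{rad/s}$. Its torque limit $u_m=0.05\ \mathrm{N\,m}$ is read as a Euclidean bound. The entries are computed from the formulas and are not simulation results.

| $d_m$ (N m) | $\gamma$ | $\sqrt\lambda$ | $K$ |
|---|---|---|---|
| 0 | 0.552 | 1 | 1 |
| 0.0005 | 0.557 | 1.010 | 1.016 |
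| 0.005 | 0.613 | 1.106 | 1.166 |
| 0.0205 | 0.935 | 1.546 | 1.921 |

When the disturbance bound is 1% of the torque limit, the guaranteed deadlines from rest are within 1.6% of the known-inertia optimum, up to the tolerance $\varepsilon$. This holds for every arrangement of cones that satisfies Assumption 2. The last row covers the deliberately large disturbance used in [1].

## VIII. CONCLUSION

Under exact measurements and with one planning step, the performance concession required by pointing, rate and torque constraints can be fixed at the start of a slew from rest, with no prior knowledge of the inertia. Up to any tolerance, it is within the factor $\sqrt{\lambda+(\lambda-1)\gamma}$ of the known-inertia optimum. This factor equals one without disturbance and is worst-case optimal as $\gamma\to0$. For controllers that announce their envelope early, its growth in $\gamma$ has the right order at each fixed $\kappa>0$.

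The exact worst-case factor for $\kappa>0$ and intermediate $\gamma$ is not determined here. Measurement noise and efficient planning also remain to be treated.
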